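\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}

\title{Lower Bounds for Counterexamples to\\ Byzantine Fault-tolerant Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A finite counterexample to realizability is a finite set of environment paths such that every implementation fails on one of them. Finkbeiner and Tentrup used such counterexamples to refute the Byzantine Generals' Problem automatically, for a deadline of three steps. We determine how this approach scales with the deadline $r$.

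We allow much more than a fixed set of paths. A \emph{refuter} tests the implementation in batches of independent executions. It chooses each batch after seeing the earlier ones, and its traitors may react during an execution. Consider a one-shot task on a fixed synchronous network with bidirectional $b$-bit links, in which the loyal processes always remain connected. If the task is unsolvable even with a broadcast channel, then two paths in two batches refute it for every deadline. Otherwise, every refuter with batch sizes $K_1,\dots,K_k$ satisfies $\sum_i (1+b^{-1}\log K_i)=\Omega(r)$.

For the Byzantine Generals' Problem with up to $f$ traitors, this bound is tight for every sequence of batch sizes, on every such network on which the problem is unsolvable. Thus any fixed number of batches needs exponentially many executions, and a refuter that runs one execution at a time needs $\Theta(r)$. Without a deadline, no bounded number of executions suffices.
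\end{abstract}

\section{Introduction}

When a distributed system cannot be built, one would like a tool to say so, and to give a short reason. The standard test case is the Byzantine Generals' Problem~\cite{LSP82}. A commander gives an order to two lieutenants, and one of the three may be a traitor. The loyal generals must agree, and they must follow the order if the commander is loyal. No protocol achieves this, however long the generals talk. The proof looks at three executions: one in which the commander gives conflicting orders, and two in which a lieutenant pretends that this has happened.

Finkbeiner and Tentrup~\cite{FT15} turned arguments of this kind into an algorithm. They search for a finite set of \emph{paths}, each fixing the inputs and the messages of the traitors, such that every implementation fails on some path in the set. With few paths, their solver refutes a version of the generals' problem in which the decision is due after three steps and the lieutenants cannot reply to the commander. Since the textbook proof needs only three executions for any deadline, one may hope that a few paths always suffice.

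There is an obstacle. The traitor in the textbook proof imitates the implementation, whereas a set of paths is chosen without knowing the implementation. An implementation can therefore use a password that occurs on none of the paths. The obvious remedy is to observe the implementation first and replay what it says. The encoding in~\cite{FT15} already contains a form of this remedy. Some of its paths are quantified after the outputs of upstream processes, with a number of alternations that is bounded in terms of the architecture. One could go further, by allowing any number of alternations and replacing paths with reactive environments.

We show exactly how much these improvements achieve. A \emph{refuter} runs batches of independent executions and may use everything it saw in earlier batches. On links that carry $b$ bits per step, we charge $1+\lfloor b^{-1}\log_2K\rfloor$ for a batch of $K$ executions. We consider one-shot tasks on a fixed bidirectional network whose loyal processes always remain connected, and prove the following.
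\begin{itemize}
\item A task that is unsolvable even with a broadcast channel is refuted by two paths in two batches. For every other task, refuting deadline $r$ costs $\Omega(r)$ (Theorem~\ref{thm:main}). Refuters of bounded cost therefore cannot prove the classical requirements of $3f+1$ processes and connectivity $2f+1$ for $f$ traitors.
\item If a task has an impossibility proof by a finite covering, then every sequence of batch sizes whose cost exceeds a constant multiple of $r$ suffices, even with paths instead of reactive environments (Theorem~\ref{thm:upper}). This gives a tight trade-off for the generals' problem (Corollary~\ref{cor:generals}).
\end{itemize}
The lower bound rests on an implementation that makes the sender confirm both values of its bit at the same time, in a dialogue that releases a secret gradually. A single execution contains only one copy of the sender, so one side of this dialogue has to be guessed.

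\paragraph{\bf Related Work.}
Finkbeiner and Tentrup~\cite{FT15} prove that finite counterexamples are complete for safety specifications in weakly ordered architectures, and give examples of incompleteness outside this class. We know of no earlier lower bound on the size of counterexamples for Byzantine problems. Finkbeiner et al.~\cite{FHLST18} replace paths by strategies that generate several traces in lock step. These escape our bound (Remark~\ref{rem:lockstep}). Solvability of synchronous Byzantine tasks was recently shown to be undecidable, already for five processes~\cite{Und26}. Our bound is of a different kind: it concerns the length of refutations of a fixed task, and applies to three generals.

Covering arguments are due to Fischer, Lynch, and Merritt~\cite{FLM86}. The closest work to ours is that of Lindell, Lysyanskaya, and Rabin~\cite{LLR06}. They show that, if a third of the processes are faulty, even authenticated agreement breaks under two parallel executions, and that a deterministic $r$-round protocol breaks under $2r$ sequential executions. Our upper bound adds exhaustive search to their round-by-round attack. Their positive results use fresh randomness or session identifiers, which a deterministic implementation does not have.

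Our construction borrows three ideas. Shared secrets can overcome the bound of one third~\cite{PW96}. Secrets can be released gradually~\cite{Blu83}. Finally, a graded form of broadcast yields full broadcast by recursion, an idea that we take from Considine et al.~\cite{CFF05}. A different proof technique, for asynchronous systems, was delimited through a game against a protocol by Alistarh et al.~\cite{AAEGZ19}.

\section{Fault-tolerant Realizability of Tasks}

\paragraph{\bf Networks.}
A \emph{network} is a finite directed graph $G=(P,E)$ without loops, with $n=|P|\ge2$ processes. It is \emph{bidirectional} if $E$ is symmetric. At each time $0,1,2,\dots$, every link carries a symbol from $\{0,1\}^b$, where $b\ge1$. We write $\beta=2^b$. Process $p$ reads an input $x_p$ from a finite set $I$ at time $0$. It may decide once, on a value from a finite set $O$.

An \emph{implementation} gives each process a deterministic finite-state strategy. The strategy determines what the process writes and decides at time $t$ from what it has read before time $t$.

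\paragraph{\bf Faults.}
The fault scenarios are given by a family $\HH$ of nonempty subsets of $P$, with $P\in\HH$. In scenario $H$, the members of $H$ are \emph{loyal} and the other processes are \emph{traitors}. On a link leaving a loyal process, the symbol read equals the symbol written. A link leaving a traitor is \emph{faulty}, and the symbol read is chosen by the environment. As in~\cite{FT15}, the strategy of a traitor still runs, but what it writes is overridden. By \emph{up to $f$ traitors}, for $1\le f<n$, we mean $\HH=\{H : |H|\ge n-f\}$.

\paragraph{\bf Tasks.}
A \emph{task} consists of a relation $\Delta_H\subseteq I^H\times O^H$ for every $H\in\HH$. Let $r\in\{1,2,\dots\}\cup\{\infty\}$ be a \emph{deadline}. An execution in scenario $H$ is \emph{correct} if every loyal process decides at a finite time that is at most $r$, and the inputs and decisions of $H$ form a pair in $\Delta_H$. Correctness is expressible in LTL. Hence this is an instance of the fault-tolerant realizability problem of~\cite{FT15}, with one conjunct for each $H$.

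\begin{definition}
A task is \emph{total} if for every $H\in\HH$ and $x\in I^H$ there is a $y\in O^H$ with $(x,y)\in\Delta_H$. It is \emph{consistent} if there is a function $g:I^P\to O^P$ such that $(x|_H,g(x)|_H)\in\Delta_H$ for all $x\in I^P$ and $H\in\HH$.
\end{definition}

Consistent tasks are total. They are exactly the tasks that can be solved with a broadcast channel. For one direction, all processes broadcast their inputs and apply $g$. For the other, traitors may behave loyally, so the decisions in the fault-free executions define a suitable $g$.

\paragraph{\bf Examples.}
In the \emph{Byzantine Generals' Problem}, a commander $s$ has an input bit. All loyal processes must decide on the same bit, which must be $x_s$ if $s$ is loyal. This task is consistent, with $g(x)=(x_s,\dots,x_s)$. In binary \emph{consensus}, the loyal processes must agree, and must decide on their common input if they have one. With up to $f$ traitors, consensus is total, and it is consistent if, and only if, $2f<n$.

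\section{Counterexamples and Refuters}

A \emph{path} consists of a scenario, an input vector, and an infinite sequence of symbols for every faulty link. A \emph{finite counterexample} for deadline $r$ is a finite set of paths such that every implementation has an incorrect execution on one of them~\cite{FT15}. If a task cannot be solved with a finite deadline $r$, then the paths that are zero from time $r$ on form a finite counterexample. There are at most $|\HH|\,|I|^n\beta^{|E|r}$ of them. For three generals, this exhaustive set is nearly optimal.

\begin{proposition}\label{prop:three}
Consider three generals with up to one traitor, on the complete network or on the network without the links into the commander. For $4\le r<\infty$, the smallest finite counterexample has between $\beta^{2r-6}$ and $8\beta^{2r}$ paths. For $r=\infty$ there is no finite counterexample.
\end{proposition}
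\begin{proof}
The problem is unsolvable~\cite{LSP82}. There are four scenarios, two inputs, and at most two faulty links, which gives the upper bound.

Take fewer than $\beta^{2r-6}$ paths. Then there is a pair $(u,u')$ of words of length $r-3$ such that on none of these paths a traitorous commander begins by sending $u$ to the first lieutenant and $u'$ to the second. Let the commander send these passwords, followed by its bit at time $r-3$. At times $r-2$ and $r-1$, each lieutenant tells the other whether its password was right and which bit it received. At time $r$, a lieutenant decides on its own bit if its password was right. Otherwise it decides on the other lieutenant's bit if that password is reported to be right, and on $0$ if not. The commander decides on its input.

A loyal commander is obeyed. If the commander is the traitor, at most one password is right, so the lieutenants agree. Finally, a counterexample for $r=\infty$ would be one for every finite $r$.
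\end{proof}

Observation can overcome passwords. Suppose that there are no links into the commander, as in the experiment of~\cite{FT15}. First record what the commander writes on inputs $0$ and $1$. Next let a traitorous commander replay the first recording to one lieutenant and the second to the other, and record the lieutenants. Finally let each lieutenant, as a traitor, replay its recording while the commander is loyal. These five paths refute every deadline, because the two lieutenants must decide on $0$ and $1$, respectively. We now define a general model of such arguments.

\begin{definition}
An \emph{environment} consists of a scenario, an input vector, and a function that chooses the symbols on the faulty links at each time $t$. The function sees everything written and decided by all processes, including traitors, up to and including time $t$.

A \emph{refuter} is a deterministic procedure that repeatedly either stops or submits a \emph{batch}, that is, a nonempty finite set of environments. The implementation is run from its initial state against each of them separately, and the refuter is shown the complete infinite executions. It \emph{refutes} deadline $r$ if, for every implementation, one of the executions shown is incorrect.

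A batch of size $K$ costs $w(K)=1+\lfloor\log_\beta K\rfloor$. The \emph{cost} of a refuter is the supremum, over all implementations, of the total cost of its batches.
\end{definition}

A path is an environment that ignores what it sees, and a finite counterexample is a refuter with a single batch of paths. We do not require refuters to be computable. Note that $w(K)\le K<\beta^{w(K)}$.

\begin{theorem}\label{thm:main}
Let $G$ be bidirectional, and let every $H\in\HH$ induce a connected subnetwork. For every task there is an $\varepsilon>0$, independent of $b$ and $r$, such that the following hold.
\begin{enumerate}
\item If the task is not total, then a single path refutes every deadline.
\item If the task is total but not consistent, then two batches of one path each refute every deadline. However, every finite counterexample for deadline $r$ has at least $\beta^{\varepsilon r-1}$ paths.
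\item If the task is consistent, then every refuter for deadline $r$ has cost at least $\varepsilon r$.
\end{enumerate}
For $r=\infty$, this means that there is no finite counterexample in case (2), and no refuter of finite cost in case (3).
\end{theorem}

\begin{proof}[Proof of (1) and (2)]
For (1), take a scenario and an input that admit no legal decision.

For (2), choose an $x\in I^P$ for which no value $g(x)$ is possible, and run the scenario $P$ on $x$. If this execution is correct, its decisions $y$ satisfy $(x|_H,y|_H)\notin\Delta_H$ for some $H$. Run scenario $H$ on $x$, with the faulty links replaying the first execution. The decisions are again $y$, so this execution is incorrect.

Now let $K$ paths be given, and let $D$ be the number of simple walks of positive length in $G$. On a fixed schedule, every process sends a password of $\ell=w(DK)$ symbols, followed by its input, along every such walk that starts at it. Intermediate processes forward what they read. What arrives along a walk with a faulty link is determined by the last faulty link, and hence by the path alone. Since $DK<\beta^\ell$, we can choose a password that arrives along no such walk on any of the $K$ paths.

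A loyal process then receives the password exactly along the walks within $H$. As $H$ is connected, it learns $H$ and $x|_H$. It decides according to a fixed legal decision vector for this pair. This takes time $O(\ell)=O(w(K))$, with constants independent of $b$. So the paths are a counterexample only if $w(K)\ge\varepsilon r$.
\end{proof}

\section{Implementations that Survive Refuters}\label{sec:lower}

We prove Theorem~\ref{thm:main}(3) by constructing a family of implementations that differ only in a built-in secret. Every refuter of small cost will see only correct executions of some member of the family.

Put $L=n^2$ and $R=2L+3$, and let $\Gamma$ be an alphabet of size $2\beta$. An element of $\Gamma\cup\{\bot\}$ can be transmitted in three time steps, and malformed transmissions are read as $\bot$. All transmissions take place one after the other on a fixed schedule. Idle links carry zeros.

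\paragraph{\bf Trials.}
Suppose that a sender $s$ holds a bit $z$. A \emph{route} is a walk $\rho=(p_0,\dots,p_d)$ with $p_0=s$ and length $0\le d\le L$. It may repeat processes. A \emph{claim} is a pair $(\rho,v)$ with $v\in\{0,1\}$, and it belongs to the last process of $\rho$. Intuitively, it says that the sender confirms the value $v$ along $\rho$. Each process starts with all its claims, and may \emph{discard} some of them.

There is one \emph{trial} for every pair $(\rho^0,\rho^1)$ of routes that end at the same process $p$. It has the following roles, at most $R$ in total.
\begin{itemize}
\item The \emph{judge} is played by $p$. It is responsible for the claims $(\rho^0,0)$ and $(\rho^1,1)$.
\item For each $v$ and each nonempty proper prefix $\rho$ of $\rho^v$ there is a \emph{relay} on side $v$. It is played by the last process of $\rho$ and is responsible for $(\rho,v)$.
\item For each $v$ there is a \emph{responder} on side $v$, played by $s$.
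\end{itemize}
On side $v$, the responder, the relays in order of length, and the judge form a line. The responder and its neighbor are both played by $s$ and communicate internally. Other neighbors use the links between their processes.

Each trial has its own secret, which is a sequence of $\ell$ triples $(c_t,a^0_t,a^1_t)\in\Gamma^3$ known to all strategies. A role is \emph{live} or \emph{dead}. A dead role sends $\bot$, checks nothing, and stays dead. Initially all roles are live, except for the responder on side $1-z$. The trial has $\ell$ rounds, and round $t$ proceeds as follows.
\begin{enumerate}
\item The judge, if live, sends the challenge $c_t$ down both sides. In turn, each live relay and responder checks the symbol coming from the direction of the judge, and dies if it is not $c_t$. Otherwise, a relay passes $c_t$ on, and the responder on side $v$ sends back $a^v_t$.
\item In turn, each live relay on side $v$ checks the symbol coming back. If it is $a^v_t$, the relay passes it on. Otherwise, the relay discards its claim and dies.
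\item The judge, if live, checks both sides. For each $v$ such that $a^v_t$ did not arrive on side $v$, it discards $(\rho^v,v)$. If this happens for some $v$, it dies.
\end{enumerate}
The behavior of a role does not depend on which claims were discarded in other trials. A trial has \emph{expired} once all its roles are dead. From then on, the execution does not depend on its remaining triples.

\begin{lemma}\label{lem:discard}
The following hold in every execution, for all secrets.
\begin{enumerate}
\item The sender does not discard $((s),z)$.
\item Let $\rho$ be a route of length less than $L$ that ends at $p$, and let $p$ and $q$ be loyal neighbors. If $q$ discards $(\rho q,v)$, then $p$ discards $(\rho,v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A role discards a claim with value $v$ in round $t$ only if it has sent $c_1,\dots,c_t$ towards the responder on side $v$ and has not received $a^v_t$.

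For (1), the neighbor of this role is the responder on side $z$. Having received $c_1,\dots,c_t$, it is live and returns $a^z_t$.

For (2), the neighbor is a relay played by $p$ and responsible for $(\rho,v)$. The links between $p$ and $q$ are not faulty, so this relay has received $c_1,\dots,c_t$ and has not sent back $a^v_t$. It has therefore died in step~2 of some round, and discarded its claim there.
\end{proof}

\paragraph{\bf Levels.}
After all trials for the sender $s$, each process $p$ computes a \emph{level} $\lambda_p$. Suppose that $p$ has remaining claims, that they all have the same value $v$, and that the shortest of their routes has length $d$. Then $\lambda_p=L-d$ if $v=1$, and $\lambda_p=-(L-d)$ if $v=0$. In all other cases $\lambda_p=0$.

\begin{lemma}\label{lem:levels}
Suppose that all trials expire. Then the levels of any two loyal processes differ by at most $n-1$. If $s$ is loyal, then every loyal $p$ has $\lambda_p>L-n$ if $z=1$, and $\lambda_p<-(L-n)$ if $z=0$.
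\end{lemma}
\begin{proof}
A judge dies only by discarding a claim. Since there is a trial for every pair of routes ending at $p$, the remaining claims of $p$ all have the same value.

Let $p$ and $q$ be loyal neighbors. If $\lambda_p>0$, then $p$ retains a claim $(\rho,1)$ whose route has length $L-\lambda_p<L$. By Lemma~\ref{lem:discard}(2), $q$ retains $(\rho q,1)$, so $\lambda_q\ge\lambda_p-1$. Symmetrically, $\lambda_q<0$ implies $\lambda_p\le\lambda_q+1$. If $\lambda_p>\lambda_q$, at least one of these two cases applies. Hence $|\lambda_p-\lambda_q|\le1$, and the first statement follows because $H$ is connected.

If $s$ is loyal, there is a route $\rho$ of length at most $n-1$ from $s$ to $p$ within $H$. By Lemma~\ref{lem:discard} and induction along $\rho$, the process $p$ retains $(\rho,z)$. This gives the second statement.
\end{proof}

\paragraph{\bf Broadcast.}
We define a procedure $\mathit{BC}(s,Q)$ that transmits a bit from $s$ to a set $Q\subseteq P\setminus\{s\}$. It does nothing if $Q$ is empty. Otherwise it has three phases.
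\begin{enumerate}
\item The whole network runs all trials for the sender $s$ and computes levels.
\item Every $q\in Q$ transmits its level bit by bit, using $\mathit{BC}(q,Q\setminus\{q\})$. Invalid encodings are read as $0$. Together with its own level, each member of $Q$ now holds a vector of levels indexed by $Q$.
\item Every $p\in Q$ takes the least $\theta\in\{0,\dots,n^2-n\}$ such that its vector has no entry in $[\theta,\theta+n-1]$. It outputs $1$ if $\lambda_p\ge\theta$, and $0$ otherwise.
\end{enumerate}
Such a $\theta$ exists, because each of the at most $n-1$ entries excludes at most $n$ values. Every recursive call uses new trials with their own secrets.

\begin{lemma}\label{lem:bc}
Suppose that all trials expire. Then the loyal members of $Q$ output the same bit. If $s$ is loyal, this is the bit of $s$.
\end{lemma}
\begin{proof}
We use induction on $|Q|$. By the induction hypothesis, the loyal members of $Q$ hold the same vector, and it contains their true levels. So they choose the same $\theta$. If one of them has $\lambda_p\ge\theta$, then $\lambda_p\ge\theta+n$. By Lemma~\ref{lem:levels}, all of them then have a level above $\theta$. If $s$ is loyal, the second statement of that lemma determines the output, since $0\le\theta\le L-n$.
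\end{proof}

Let $g$ witness that the task is consistent. In the implementation $\Pi_\sigma$, every process $s$ transmits its input bit by bit using $\mathit{BC}(s,P\setminus\{s\})$, with invalid encodings read as a default input. Each process $p$ thus obtains a vector $\tilde x\in I^P$, and decides on $g(\tilde x)_p$. The index $\sigma$ is the table of all secrets.

The number of trials and the duration of a round are bounded in terms of $G$ and $I$ alone. Hence there is a constant $T$, independent of $b$ and $\ell$, such that all processes decide by time $T\ell$. They are idle afterwards, so $\Pi_\sigma$ is finite-state.

\begin{corollary}\label{cor:correct}
An execution of $\Pi_\sigma$ in which all trials expire is correct for every deadline $r\ge T\ell$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:bc}, the loyal processes obtain the same vector $\tilde x$, and $\tilde x|_H=x|_H$.
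\end{proof}

\paragraph{\bf Choosing the Secrets.}
It remains to make the trials expire. The next lemma makes no use of loyalty. It holds because the strategy of the sender, even that of a traitor, holds only one bit $z$.

\begin{lemma}\label{lem:round}
Fix an environment and all triples used before round $t$ of some trial. Suppose that the trial has a live role at the start of this round. If $(c_t,a^0_t,a^1_t)$ is uniformly random, then the probability that no role dies in this round is at most $1/|\Gamma|$.
\end{lemma}
\begin{proof}
Let $\gamma=c_t$ if the judge is dead at the start of the round, and let $\gamma=a^{1-z}_t$ otherwise. If no role dies, then some role checks $\gamma$ in this round. In the first case, every live role does so. In the second case, the judge does.

The only role that could send $\gamma$ without first checking it is the judge in the first case, and the responder on side $1-z$ in the second. That role is dead. Condition on the other two symbols of the triple. Until the first check of $\gamma$, nothing written by any process depends on $\gamma$, so neither does anything chosen by the environment. The symbol presented at the first check is therefore independent of $\gamma$. It equals $\gamma$ with probability at most $1/|\Gamma|$, and otherwise the checking role dies.
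\end{proof}

\begin{lemma}\label{lem:batch}
Let the first $m$ triples of every trial be fixed. Let a batch of $K$ environments be given, and suppose that $m'=m+w(K)+2R\le\ell$. Then triples $m+1,\dots,m'$ of every trial can be chosen such that, in all $K$ executions, every trial expires by the end of its round $m'$.
\end{lemma}
\begin{proof}
We treat the trials in the order of the schedule. The earlier trials have expired by their round $m'$ in all $K$ executions. So these executions are determined up to the end of round $m$ of the current trial.

Give an execution the weight $|\Gamma|^j$ if the current trial has $j\ge1$ live roles in it, and the weight $0$ if $j=0$. Let $\Phi$ be the total weight. After round $m$,
\[
\Phi\le K(2\beta)^R<\beta^{w(K)+2R}.
\]
Choose the next triple uniformly at random. By Lemma~\ref{lem:round}, an execution of weight $|\Gamma|^j$ has, after the next round, an expected weight of at most
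\[
\frac{1}{|\Gamma|}\,|\Gamma|^j+|\Gamma|^{j-1}=\frac{|\Gamma|^j}{\beta}.
\]
So some triple reduces $\Phi$ to at most $\Phi/\beta$. Fix it and continue. After $w(K)+2R$ rounds we have $\Phi<1$, and hence $\Phi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Consider a refuter of finite cost $c\ge1$, and put $\ell=(2R+1)c$. We fix $\sigma$ gradually, with the following invariant. After $i$ batches, of sizes $K_1,\dots,K_i$, the first
\[
m_i=\sum_{j\le i}\bigl(w(K_j)+2R\bigr)\le\ell
\]
triples of every trial are fixed. All completions of $\sigma$ lead to the same first $i$ batches and to the same executions, and in these executions all trials expire.

The invariant holds for $i=0$. If the refuter submits another batch, this batch is the same for all completions. The total cost including this batch is at most $c$, so $m_{i+1}\le(2R+1)c=\ell$. Lemma~\ref{lem:batch} then restores the invariant.

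The refuter stops after at most $c$ batches. Complete $\sigma$ arbitrarily. By Corollary~\ref{cor:correct}, all executions of $\Pi_\sigma$ that the refuter has seen are correct for every deadline $r\ge T\ell$. It can therefore refute deadline $r$ only if $r<T(2R+1)c$.
\end{proof}

\section{Computing Refutations from Coverings}

If a consistent task is unsolvable, the exhaustive counterexample has cost $O(r)$, so the bound of Theorem~\ref{thm:main}(3) is attained with one batch. For the classical impossibility results, it is attained however the cost is distributed over the batches.

\begin{definition}
A \emph{covering argument} for a task consists of a finite network $G'$ with an input for each node, a graph homomorphism $G'\to G$, and $N$ sets of nodes of $G'$, called \emph{windows}, such that:
\begin{itemize}
\item the incoming links of each node are mapped bijectively to those of its image;
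\item each window is mapped isomorphically to the subnetwork induced by some $H\in\HH$;
\item every node lies in some window;
\item no assignment of decisions to the nodes satisfies, on every window, the corresponding relation $\Delta_H$.
\end{itemize}
\end{definition}

Given an implementation, let every node of $G'$ run the strategy of its image. A window then behaves like the loyal set $H$ on a path whose faulty links into $H$ carry the symbols that enter the window in $G'$. One of these $N$ paths gives an incorrect execution~\cite{FLM86}. A refuter has to find them.

\begin{theorem}\label{thm:upper}
Suppose that a task has a covering argument with $N$ windows. Let $r$ be finite, and let $K_1,\dots,K_k$ be positive integers with
\[
\sum_{i=1}^k w(K_i)\ \ge\ 2(N^2+|E|)(r+1).
\]
Then deadline $r$ is refuted by at most $k$ batches of paths, the $i$-th of which has size at most $K_i$.
\end{theorem}
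\begin{proof}
Suppose that the refuter knows all symbols written in $G'$ before time $t$, and let $u\ge0$. For each window, it submits all paths whose faulty links into $H$ carry the known symbols before time $t$, arbitrary symbols at times $t,\dots,t+u-1$, and zeros afterwards. The loyal inputs are those of the window, and all other choices are fixed arbitrarily. These are at most $N\beta^{|E|u}$ paths.

For $\tau=t,\dots,t+u$ in turn, the refuter can identify for each window a submitted path that agrees with $G'$ before time $\tau$. The execution on this path shows what the window writes at time $\tau$. Since the windows cover $G'$, the refuter learns all symbols written at time $\tau$. So the batch advances $t$ by $u+1$. If $t+u\ge r$, the batch contains for each window a path that agrees with $G'$ before time $r$, and one of these gives an incorrect execution. It therefore suffices to advance by $r+1$ in total.

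If $K_i\ge N$, let $u_i$ be maximal with $N\beta^{|E|u_i}\le K_i$. Then
\[
w(K_i)\le1+\log_2N+|E|(u_i+1)\le(N+|E|)(u_i+1).
\]
If these batches account for at least half of the cost, they advance by at least $r+1$. Otherwise, the batches with $K_i<N$ account for half of the cost. Each of them costs less than $N$, so there are at least $N(r+1)$ batches. The refuter then submits one path per batch, and advances by one in every $N$ batches, using $u=0$.
\end{proof}

\paragraph{\bf Example.}
We return to the generals. A set of processes \emph{separates} $G$ if removing it leaves a disconnected network.

\begin{corollary}\label{cor:generals}
Consider the Byzantine Generals' Problem with up to $f$ traitors on a bidirectional network with $n\ge3$.
\begin{enumerate}
\item If some set of at most $f$ processes separates $G$, then three paths in two batches refute every deadline.
\item Otherwise, if $n\le3f$ or some set of at most $2f$ processes separates $G$, there are constants $\varepsilon,C>0$, independent of $b$, with the following property. A refuter for a finite deadline $r$ whose batch sizes are bounded by $K_1,\dots,K_k$ exists if $\sum_iw(K_i)\ge Cr$, and only if $\sum_iw(K_i)\ge\varepsilon r$. For $r=\infty$ there is no refuter of finite cost.
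\item In all remaining cases the problem is solvable.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), let $X$ be the separating set and $A$ a component of $G-X$. First run the problem on inputs $0$ and $1$, with traitors $X\setminus\{s\}$ that send zeros. Then let $X$ be the traitors. They replay the first execution towards $A$ and the second towards the other components. The commander's input is $0$ if $s\in A$, and $1$ otherwise. If the first two executions were correct, then $A$ now decides on $0$ and the other components decide on $1$.

For (2), every loyal set is connected and the task is consistent, so Theorem~\ref{thm:main} gives the lower bound. For the upper bound we use the coverings of~\cite{FLM86}. Take two copies of $G$, in which the commander has input $0$ and $1$, respectively. We write $Y^i$ for the copy of a set $Y$. To \emph{cross} the links between two sets means to redirect each of them to the other copy of its target.

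If $n\le3f$, partition $P$ into nonempty sets $A,Y,Z$ of size at most $f$, with $s\in A$, and cross the links between $A$ and $Z$. The windows are $A^i\cup Y^i$, $Y^i\cup Z^i$, and $Z^i\cup A^{1-i}$, for $i=0,1$. They force $Y^0$, and hence $Z^0$, to decide on $0$. They also force $Z^0$ to decide on $1$.

In the other case, split a separating set into $X_1$ and $X_2$ of size at most $f$, with $s\notin X_2$. Let $A$ be a component of what remains, and let $Z$ be the union of the other components. Cross the links between $A$ and $X_2$. The windows are $A^i\cup X_1^i\cup Z^i$ and $A^{1-i}\cup X_2^i\cup Z^i$. The former force $A^i$ and $Z^i$ to decide on $i$, and the latter force $A^1$ and $Z^0$ to agree. In both cases Theorem~\ref{thm:upper} applies.

Part (3) is the theorem of Dolev~\cite{Dol82} that the problem is solvable if $n>3f$ and the connectivity is at least $2f+1$. Long messages are sent over several time steps.
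\end{proof}

In case (2), with $k\le\varepsilon r/2$ batches, the optimal size of the largest batch is thus $2^{\Theta(br/k)}$. With one execution at a time, the optimal number of executions is $\Theta(r)$. Both statements hold for paths and for reactive environments alike.

\begin{remark}[Necessity of the assumptions]\label{rem:lockstep}
The executions within a batch must be independent for the lower bound to hold. If the environments of a batch may read each other's executions while they run, then $N$ of them, wired together like $G'$, refute every deadline. This is the parallel attack of~\cite{LLR06}, and it is the ability that the strategies of~\cite{FHLST18} add. The assumptions on the network cannot be dropped either, by Corollary~\ref{cor:generals}(1) and by the five paths described after Proposition~\ref{prop:three}.
\end{remark}

\section{Conclusion}

On bidirectional networks whose loyal processes remain connected, refuters of bounded cost establish only those impossibility results for tasks that hold even with a broadcast channel. This is true for any fixed number of alternations, and for reactive traitors. For the Byzantine Generals' Problem, the trade-off between alternations and paths is determined up to constant factors in the cost. To obtain refutations whose size does not depend on the deadline, the method of~\cite{FT15} has to be extended further, for instance by letting its executions feed each other while they run.

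Our constant $\varepsilon$ decreases rapidly with $n$, and we have not tried to optimize it. We leave open which networks with one-way links admit refuters of bounded cost. We also leave open the optimal number of executions for unsolvable tasks that have no covering argument.

\end{document}
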